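\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\X}{\mathcal X}
\newcommand{\Pd}{\mathcal P}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\Lag}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\LOC}{\mathrm{LOC}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Pricing Nonconvex Markets With Semidefinite Hierarchies:\\
A Quadratic Law for Lost Opportunity Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonconvex market can be priced by differentiating a semidefinite relaxation of its clearing problem with respect to demand. Such prices need not be subgradients, so the known bound on their lost opportunity cost (LOC) need not apply. We determine the worst-case LOC of these prices along the sum-of-squares hierarchy. Consider $n$ heterogeneous agents with arbitrary bounded choice sets, and a demand that lies inside the capacity region by a fixed fraction of market size. For all levels $k$ up to order $\sqrt n/\log n$, every level-$k$ price has LOC at most the optimality gap plus $O(k^2)$, with a constant independent of $n$. Conversely, for every $k\ge2$ there is a market in which level $k$ is exact and its price has LOC $\Omega(\min\{k^2,n\})$, although another price has LOC below one. Tightening the relaxation therefore worsens worst-case incentives, at a quadratic rate. Up to a logarithmic factor, $\sqrt n$ is the level at which semidefinite prices stop being asymptotically as good as convex hull prices.
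\end{abstract}

\section{Introduction}\label{sec:intro}
In a convex market, one price vector does two jobs. It measures the marginal cost of demand, and it makes every participant content with its allocation. Indivisibilities separate these jobs. In electricity markets, the discontent is measured by the lost opportunity cost (LOC), the total profit that participants forgo by following the operator's dispatch. Convex hull prices minimize LOC, but they are marginal costs of a model in which supply meets demand only on average. Marginal costs of the exact model can produce an LOC proportional to the size of the market.

Guo, Henderson, Cory-Wright, and Yang (2026) propose a scheme between these extremes. They lift the clearing problem to a semidefinite program (SDP) and price demand by the derivative of its value function. They prove that LOC is at most the optimality gap whenever the price is a subgradient of that function, and they conclude that tight relaxations are desirable. As they observe, however, demand enters the lifted constraints nonlinearly, so their prices need not be subgradients. This leaves open whether semidefinite prices have an incentive guarantee, and what tightening the relaxation does to it.

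We answer both questions for the sum-of-squares hierarchy, whose level $k$ uses joint moments of up to $2k$ agents and whose level $n$ is exact. Our contributions are two matching bounds.
\begin{itemize}
\item Every level-$k$ price satisfies
\[
\LOC\ \le\ \text{optimality gap}+O(k^2)
\]
for $k$ up to order $\sqrt n/\log n$ (Theorem~\ref{thm:upper}). We assume only bounded agents and a demand margin. The agents may all differ, and their choice sets and costs may be discrete, nonlinear, or both.
\item For every $k\ge 2$ there is a market with zero gap at level $k$ whose level-$k$ price has LOC at least $\min\{k^2,n\}/135$ (Theorem~\ref{thm:lower}).
\end{itemize}
Thus the worst-case LOC in excess of convex hull pricing is $\Theta(k^2)$ throughout the range of the first bound, and it is at least proportional to market size from level $\sqrt n$ on. At every fixed level, the excess is bounded independently of the number of agents. We do not have a matching upper bound between levels $\sqrt n/\log n$ and $\sqrt n$.

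The upper bound cannot be obtained by comparing optimal values, since two value functions can be uniformly close and have very different slopes. It requires perturbing an arbitrary optimal solution of the SDP. That solution is generally not a probability distribution, and the perturbation must not lose even one level of the hierarchy.

Section~\ref{sec:background} describes the market and the hierarchy. Section~\ref{sec:pricing} defines the prices and states the main results. Section~\ref{sec:bound} proves the central estimate, and Section~\ref{sec:worst} constructs the worst-case market. The Appendix contains the remaining proofs.

\subsection{Literature Review}
We draw on three lines of work: (i) pricing schemes for nonconvex electricity markets, (ii) guarantees for large markets, and (iii) the sum-of-squares hierarchy under a linear equation.

First, fixed-binary pricing is due to O'Neill et al.\ (2005). Convex hull pricing is due to Hogan and Ring (2003) and Gribik et al.\ (2007), who relate minimum LOC to the Lagrangian duality gap. Guo, Bodur, and Taylor (2026) derive prices from an exact copositive reformulation. The closest work to ours is that of Guo, Henderson, Cory-Wright, and Yang (2026), whose pricing rule we apply at every level. Ghosh et al.\ (2026) identify the marginal copositive price with the derivative of the exact value function and study semidefinite restrictions numerically. None of these papers bounds the LOC of a semidefinite price that is not a subgradient.

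Second, the Shapley--Folkman lemma yields approximate equilibria and duality gap bounds that do not grow with the number of agents (Starr 1969, Aubin and Ekeland 1976). Chao (2019) and Stevens et al.\ (2024) discuss the consequences for electricity auctions. Those bounds concern prices of the convexified market, and do not control derivatives of a tighter, nonconvex value function.

Third, the hierarchy is due to Parrilo (2000) and Lasserre (2001). We measure degree by counting agents, as in the index degree of Potechin (2019). Grigoriev (2001) showed that low levels cannot detect that a sum of binary variables is an integer. Our lower bound uses the $\sqrt n$ scale familiar from Chebyshev-type approximation on the Boolean cube (Nisan and Szegedy 1994, Lee et al.\ 2016). Our upper bound uses harmonic representatives modulo a linear equation, an idea that Filmus and Mossel (2019) use to compare a slice of the cube with a product measure. Here the weights are arbitrary vectors, there is no symmetry, and the comparison is made near an arbitrary pseudo-distribution. We also use the Hoeffding decomposition, the homotopy formula for the Koszul complex, and a penalized maximization in the manner of Ekeland (1974).

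\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_2$ for the Euclidean norm, and $\|h\|_\infty$ for the supremum of $|h|$. The letter $C$ denotes an absolute constant that may change between occurrences. For a polynomial $f$ on a normed affine space, $\nabla^jf(Z)$ is its $j$-linear derivative at $Z$, and $\|\nabla^jf(Z)\|$ is the largest absolute value of this form on real unit vectors.

\section{Background}\label{sec:background}
This section sets up the market in Section~\ref{sec:market} and its relaxations in Section~\ref{sec:hierarchy}.

\subsection{Market Clearing and Lost Opportunity Cost}\label{sec:market}
There are $m$ commodities, such as bus--period pairs, and $n$ agents. Agent $g$ chooses $x_g$ from a nonempty \emph{menu} $\X_g$, supplies $s_g(x_g)\in\R^m$, and incurs cost $c_g(x_g)$. Let $\X=\prod_g\X_g$, $s(x)=\sum_gs_g(x_g)$, and $c(x)=\sum_gc_g(x_g)$. Given demand $D\in\R^m$, the imbalance is $\xi=s-D$ and the clearing problem is
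\[
V(D)=\inf\{c(x):x\in\X,\ \xi(x)=0\}.
\]

\begin{assumption}[Bounded agents]\label{ass:size}
For all $g$ and $z,z'\in\X_g$, we have $\|s_g(z)-s_g(z')\|_2\le1$ and $|c_g(z)-c_g(z')|\le\Delta$.
\end{assumption}

\begin{assumption}[Demand margin]\label{ass:margin}
For some $\theta>0$, the closed Euclidean ball of radius $\theta n$ about $D$ lies in $\operatorname{conv}s(\X)$.
\end{assumption}

Assumption~\ref{ass:size} fixes the unit of quantity. It implies that $\operatorname{conv}s(\X)$ has diameter at most $n$, so $\theta\le1/2$. Remark~\ref{rem:margin} shows that Assumption~\ref{ass:margin} cannot be dropped.

A menu can encode commitment, ramping, and minimum up time constraints. A bounded convex set $\mathcal R$ of network injections is represented exactly by $n'\ge\operatorname{diam}\mathcal R$ costless agents with supply set $\mathcal R/n'$, which are counted in $n$. This covers direct current networks and convex relaxations of alternating current networks.

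For a feasible dispatch $\hat x$ and a price $\pi\in\R^m$, the total LOC is
\begin{equation}\label{eq:loc}
\LOC(\pi)=\sum_g\Big(\sup_{z\in\X_g}\{\pi^\top s_g(z)-c_g(z)\}-\big(\pi^\top s_g(\hat x_g)-c_g(\hat x_g)\big)\Big)=c(\hat x)-\Lag(\pi),
\end{equation}
where $\Lag(\pi)=\inf_{y\in\X}\{c(y)-\pi^\top(s(y)-D)\}$. Convex hull prices are the maximizers of $\Lag$, and we put $V^{\rm CH}(D)=\sup_\pi\Lag(\pi)$.

\subsection{Semidefinite Relaxations of Level $k$}\label{sec:hierarchy}
Suppose first that the menus are finite. Let $\Pd_d$ be the span of the real functions on $\X$ that depend on at most $d$ agents, and let
\[
\I(D)=\{q^\top\xi:\ q\in\Pd_{2k-1}^m\}.
\]
A linear functional $\mu$ on $\Pd_{2k}$ is \emph{positive} if $\mu[p^2]\ge0$ for all $p\in\Pd_k$. It is a \emph{pseudo-distribution} if also $\mu[1]=1$. The level-$k$ relaxation and its dual are
\begin{align}
V_k(D)=\min\ &\{\mu[c]:\ \mu\text{ is a pseudo-distribution vanishing on }\I(D)\},\label{eq:primal}\\
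\sup\ &\Big\{\gamma:\ c-\gamma=q^\top\xi+F,\ \ q\in\Pd_{2k-1}^m,\ \ F=\sum_\alpha p_\alpha^2,\ \ p_\alpha\in\Pd_k\Big\}.\label{eq:dual}
\end{align}
This is Lasserre's hierarchy for the formulation with one binary variable per menu item. For fixed $k$, it is an SDP of size polynomial in $m$ and $\sum_g|\X_g|$. For infinite menus, we define $V_k(D)$ as the infimum of \eqref{eq:primal} over finite submenus. None of our bounds depends on menu sizes.

The one-agent marginals of a pseudo-distribution are probability distributions. Hence $|\mu[h]|\le\|h\|_\infty$ for $h\in\Pd_1$, and
\[
V^{\rm CH}\le V_1\le V_2\le\dots\le V_n=V.
\]
Level 2 already implies the squared balance equations, double nonnegativity, and the triangle inequalities used by Guo, Henderson, Cory-Wright, and Yang (2026). Prices are not monotone in the relaxation, however. Our results concern the levels \eqref{eq:primal}, and we make no claim about relaxations that lie between them.

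\section{Pricing With the Hierarchy}\label{sec:pricing}
We now define the prices and state the two bounds. An \emph{optimal pair} consists of solutions $\mu$ of \eqref{eq:primal} and $(\gamma,q,F)$ of \eqref{eq:dual} with $\mu[c]=\gamma$. Equivalently, both are feasible and $\mu[F]=0$.

\begin{definition}[Level-$k$ price]\label{def:price}
A vector $\pi$ is a level-$k$ price at $D$ if $V_k$ is differentiable at $D$ and $\pi=\nabla V_k(D)$, or if the menus are finite and $\pi=\mu[q]$ for an optimal pair.
\end{definition}

The second case is the envelope formula. For example, if one commodity has multipliers $\lambda$ and $\hat\lambda$ on $s=D$ and $s^2=D^2$, then $q=\lambda+\hat\lambda(s+D)$ and $\mu[q]=\lambda+2\hat\lambda D$. This is the price of Guo, Henderson, Cory-Wright, and Yang (2026).

\begin{theorem}[Upper bound on LOC]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Suppose that Assumptions~\ref{ass:size} and~\ref{ass:margin} hold. Put $B=C_0(m/\theta)^5$, and let $k\ge1$ satisfy
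\[
Bk\log(ek)\le\sqrt n .
\]
Then $V_k$ is finite and Lipschitz on the open ball of radius $\theta n/4$ about $D$. If the menus are finite, an optimal pair exists at $D$. Every level-$k$ price $\pi$ at $D$ satisfies
\begin{equation}\label{eq:main}
\Lag(\pi)\ge V_k(D)-Bk^2\Delta .
\end{equation}
Consequently, for every feasible dispatch $\hat x$,
\[
\LOC(\pi)\le c(\hat x)-V_k(D)+Bk^2\Delta .
\]
\end{theorem}

Since $\Lag(\pi)\le V^{\rm CH}(D)\le V_k(D)$, inequality \eqref{eq:main} also compares level-$k$ prices with the best linear prices.

\begin{corollary}[Comparison with convex hull pricing]\label{cor:chp}
In the setting of Theorem~\ref{thm:upper},
\[
\Big(\LOC(\pi)-\inf_{\pi'}\LOC(\pi')\Big)+\Big(V_k(D)-V^{\rm CH}(D)\Big)\le Bk^2\Delta ,
\]
and both terms on the left are nonnegative.
\end{corollary}

For fixed $m$, $\theta$, and $\Delta$, the excess LOC per agent thus tends to zero, uniformly over the permitted levels. The next result shows that the rate $k^2$ is sharp, and that this conclusion fails at level $\sqrt n$.

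\begin{theorem}[Lower bound on LOC]\label{thm:lower}
For every odd $n\ge3$ and every $k\ge2$, there is a market with $m=1$ and an open interval of demands on which the following hold. Assumptions~\ref{ass:size} and~\ref{ass:margin} are satisfied with $\Delta=2$ and $\theta=1/3$. The level-$k$ relaxation is exact, and $V_k$ is differentiable. At the efficient dispatch,
\[
\LOC\big(V_k'(D)\big)\ge\frac{\min\{k^2,n\}}{135},
\qquad\text{whereas}\qquad
\inf_\pi\LOC(\pi)\le\frac1{10}.
\]
\end{theorem}

\section{Bounding Lost Opportunity Cost}\label{sec:bound}
In this section we prove \eqref{eq:main} for prices given by optimal pairs. Appendix~\ref{app:main} proves that such pairs exist and passes to gradients and infinite menus.

Throughout the section, the menus are finite, both assumptions hold, and a profile $y\in\X$ is fixed. Our aim is to bound $\pi^\top(s(y)-D)-c(y)+V_k(D)$. Put
\[
\rho=\frac{20m^2}{\theta^2},\qquad \eps=\frac{2m\rho^2}{n},
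\]
and assume that, for a sufficiently small absolute constant $\kappa_0$,
\begin{equation}\label{eq:small}
k\sqrt{\rho\eps}\,\log(e\rho k)\le\kappa_0 .
\end{equation}
The left side is at most $C(m/\theta)^5k\log(ek)/\sqrt n$, so \eqref{eq:small} follows from the hypothesis of Theorem~\ref{thm:upper}.

The plan is to start from the optimal pseudo-distribution and let each agent redraw its choice with probability about $\tau$. After a normalization of the dual solution, we show that $F$ then has value $O(\tau n)$, for all $\tau\le1/2$. A polynomial of degree $2k$ with this property has second derivative $O(k^2n)$ at $\tau=0$. Dividing by the imbalance gains a factor $1/n$, which leaves an error of $O(k^2)$ in the price inequality.

\subsection{Harmonic Dual Solutions}
The distribution from which agents redraw is supplied by the demand margin.

\begin{lemma}[Reference distribution]\label{lem:nu}
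There is a product distribution $\nu=(\nu_g)$ with full support such that $\E_\nu s=D$, $\nu_g(y_g)\ge\theta/8$ for all $g$, and $\Gamma:=\operatorname{Cov}_\nu(s)\succeq\frac{\theta^2n}{2m}I$.
\end{lemma}

Let $\A$ be the affine space of tuples $Y=(Y_g)$ with $Y_g\in\R^{\X_g}$ and $\sum_zY_g(z)=1$. Let $\A_0$ be the corresponding linear space, in which the sums are zero. The multilinear extension of $f\in\Pd_d$ is
\[
\bar f(Y)=\sum_{x\in\X}f(x)\prod_gY_g(x_g).
\]
It is a polynomial of degree at most $d$ on $\A$. For $U_g\in\R^{\X_g}$ write $s_g(U_g)=\sum_zU_g(z)s_g(z)$, and put $s(U)=\sum_gs_g(U_g)$. Define $a_1,\dots,a_m\in\A_0$ by
\[
(a_i)_g(z)=\nu_g(z)\big[\Gamma^{-1}(s_g(z)-\E_\nu s_g)\big]_i .
\]
Then $s(a_i)$ is the $i$th unit vector, and $|(a_i)_g(z)|\le\frac{2m}{\theta^2n}\nu_g(z)$. We call $f$ \emph{harmonic} if $\bar f$ is invariant under translation along every $a_i$.

\begin{lemma}[Harmonic decomposition]\label{lem:harm}
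Every $f\in\Pd_d$ equals $f_0+r^\top\xi$, with $f_0\in\Pd_d$ harmonic and $r\in\Pd_{d-1}^m$. This remains true if a constant vector is added to $\xi$.
\end{lemma}

Given an optimal pair, write $p_\alpha=p_{\alpha,0}+r_\alpha^\top\xi$ in this way. Replacing $p_\alpha$ by $p_{\alpha,0}$ adds $r_\alpha(2p_\alpha-r_\alpha^\top\xi)$ to $q$. Since $\mu[p_\alpha^2]=0$, Cauchy--Schwarz gives $\mu[r_\alpha p_\alpha]=0$. Also $\mu$ vanishes on $\I(D)$. So the price $\mu[q]$ is unchanged, and we may assume that every $p_\alpha$ is harmonic.

\subsection{Perturbing a Pseudo-Distribution}
A \emph{rule} is a map $Z:\X\to\A$ whose coordinates lie in $\Pd_1$. It is \emph{stochastic} if its coordinates are nonnegative. A stochastic rule replaces the profile $x$ by independent draws from $Z_g(x)$. For $f\in\Pd_{2k}$ we have $\bar f\circ Z\in\Pd_{2k}$, so for any linear functional $\mu$ on $\Pd_{2k}$ we can define
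\[
f^\mu(Z)=\mu[\bar f\circ Z].
\]
Let $\delta_z$ denote the unit mass at $z$, and let $\delta$ be the rule $x\mapsto(\delta_{x_g})_g$. Then $f^\mu(\delta)=\mu[f]$. A rule $Z$ is \emph{balanced} for $\mu$ if $\mu[r\cdot(\bar\xi_i\circ Z)]=0$ for all $i$ and all $r\in\Pd_{2k-1}$.

We need a space of perturbations of $\delta$. For an array $u=(u_g(z,x))$, let
\[
[u]_g(x)=\sum_{z\in\X_g}\nu_g(z)\,u_g(z,x)\,(\delta_z-\delta_{x_g}).
\]
We call $[u]$ an \emph{atom} in either of two cases.
\begin{itemize}
\item \emph{Local atom:} $|u|\le1$, and $u_g(z,x)$ depends on $x$ only through $x_g$.
\item \emph{Common atom:} $u_g(z,x)=h(x)b_g(z)$, where $h\in\Pd_1$, $|h|\le1$, $|b|\le1$, and $\E_\nu b_g=0$. In this case $[u]_g=h\,\nu_gb_g$.
\end{itemize}
The coordinates of an atom lie in $\Pd_1$. Let $\U$ be the finite-dimensional span of the atoms, and let $\|\cdot\|_0$ be the norm whose unit ball is their convex hull. Split $U\in\U$ into a \emph{vertical} part $U^v$ and a part $U^b$ that preserves balance:
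\[
U^v=\sum_is_i(U)\,a_i,\qquad U^b=U-U^v,\qquad \|U\|=\|U^b\|_0+\|U^v\|_0 .
\]
Note that $s(U^b)=0$ identically. All norms of derivatives refer to $\|\cdot\|$. Pointwise, $\|s(U)\|_2\le n\|U\|_0$. For $h\in\Pd_1$, the map $ha_i$ is $\frac{2m}{\theta^2n}\|h\|_\infty$ times a common atom. Therefore
\begin{equation}\label{eq:norms}
\|U\|_0\le\|U\|\le\frac\rho4\|U\|_0,\qquad \|ha_i\|\le\frac\rho n\|h\|_\infty .
\end{equation}
Our main rules are
\[
Z(\tau,U)=\delta+\tau(\nu-\delta+U),\qquad 0\le\tau\le\tfrac12,\quad\|U\|_0\le1 .
\]
Since $\nu-\delta=[1]$, we have $Z(\tau,U)=\delta+\tau[1+u]$ with $|u|\le1$. So these rules are stochastic, and $\|Z(\tau,U)-\delta\|_0\le2\tau$.

A balanced rule meets demand only in expectation, so multiples of $\xi$ need not vanish under it. The next lemma bounds the error.

\begin{lemma}[Division by the imbalance]\label{lem:div}
Let $\mu$ be a linear functional on $\Pd_{2k}$, let $\tau\in[0,1/2]$, and let $Z$ be a balanced rule with $\|Z-\delta\|_0\le2\tau$. Let $G=q^\top\xi$ with $q\in\Pd_{2k-1}^m$, and put $\omega_j=2\sqrt{\eps\tau}+4\eps j$.
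\begin{enumerate}
\item[(a)] We have $|G^\mu(Z)|\le\sum_{j\ge2}\omega_j^j\|\nabla^jG^\mu(Z)\|$. If $G$ is harmonic, then $G^\mu(Z)=0$.
\item[(b)] If $\tau=0$, so that $Z=\delta$, then for $U=\delta(y)-\delta$,
\[
\big|\nabla G^\mu(\delta)[U]-\mu[q]^\top(s(y)-D)\big|\le\frac1\theta\sum_{j\ge2}(4\eps j)^{j-1}\|\nabla^jG^\mu(\delta)\| .
\]
\end{enumerate}
Part (a) remains true if a constant vector is added to $\xi$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
\emph{Step 1: Multiplication by $\xi_i$.} Define a quadratic vector field on $\A$ by
\[
X_i(Y)_g(z)=Y_g(z)\big(s_{gi}(z)-s_{gi}(Y_g)\big).
\]
For a polynomial $P$ on $\A$, not necessarily multilinear, put $X_iP=\nabla P[X_i]$ and $\Xi_iP=\bar\xi_iP+X_iP$. Direct expansion gives $\overline{\xi_if}=\Xi_i\bar f$.

The field $X_i$ generates the normalized reweighting of each $Y_g$ by $e^{ts_{gi}}$, so the fields commute. Moreover, $X_i\bar\xi_{i'}$ is a sum of covariances and is symmetric in $i,i'$. Hence the operators $\Xi_i$ commute. Call a vector $Q$ of polynomials of degree at most $2k-1$ a \emph{quotient} if $\bar G=\sum_i\Xi_iQ_i$. One quotient is $\bar q$. We will construct quotients with small first derivative.

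\emph{Step 2: Two estimates.} For $e\in\{0,1,2\}$ and $\deg P\le2k-e$, define the seminorms
\[
|P|^e_j=\sup\big|\mu\big[h_1\cdots h_e\,\nabla^jP(Z)[U_1,\dots,U_j]\big]\big|.
\]
The supremum is over $h_\alpha\in\Pd_1$ with $|h_\alpha|\le1$ and $U_\alpha\in\U$ with $\|U_\alpha\|\le1$. The expression inside $\mu$ is evaluated pointwise in $x$ and lies in $\Pd_{2k}$. In particular, $|\bar G|^0_j=\|\nabla^jG^\mu(Z)\|$.

We have $X_i(\delta+U)=X^{(1)}_i[U]-X^{(2)}_i[U,U]$, where
\[
X_i^{(1)}\big[[u]\big]=\big[u_g(z,x)(s_{gi}(z)-s_{gi}(x_g))\big],\qquad X_i^{(2)}[U,U']_g=s_{gi}(U_g)\,U'_g .
\]
On atoms, each of these equals an atom times a function $h\in\Pd_1$ with $|h|\le1$. Indeed, if all arguments are local, the result is local and $h=1$. If exactly one argument is common, factoring out its $h$ leaves a local atom. If both are common, then $s_{gi}(U_g)$ is $h$ times a constant of modulus at most one, and factoring out $h$ leaves a common atom.

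By \eqref{eq:norms} and $\|Z-\delta\|_0\le2\tau\le1$, it follows that $X_i(Z)$, $\nabla X_i(Z)[U]$, and $\nabla^2X_i[U,U']$ are finite sums $\sum_\beta h_\beta U_\beta$ with $\sum_\beta\|h_\beta\|_\infty\|U_\beta\|$ at most $\rho\tau$, $\rho\|U\|$, and $\rho\|U\|\|U'\|$, respectively. For $\deg P\le 2k-e-1$, the Leibniz rule now gives
\begin{equation}\label{eq:X}
|X_iP|^e_j\le\rho\big(\tau|P|^{e+1}_{j+1}+j|P|^{e+1}_j+j^2|P|^{e+1}_{j-1}\big).
\end{equation}

Next, for $t\in[0,1]$ put $Y_t=Y-(1-t)\sum_i\bar\xi_i(Y)a_i$ and $(S_{i,t}P)(Y)=\nabla P(Y_t)[a_i]$. This operator lowers the degree by one, and
\[
\nabla^j(S_{i,t}P)(Z)[U_1,\dots,U_j]=\nabla^{j+1}P(Z_t)[a_i,\,U_1^b+tU_1^v,\dots,U_j^b+tU_j^v].
\]
Let $\deg P\le2k-e$ and multiply by $h_1\cdots h_{e+1}$. Replacing $Z_t$ by $Z$ then changes the result by a sum of terms $r\cdot(\bar\xi_{i'}\circ Z)$ with $r\in\Pd_{2k-1}$, which $\mu$ annihilates. We have $\|U^b+tU^v\|\le\|U\|$, and we can absorb $h_{e+1}$ into the direction $a_i$. Thus \eqref{eq:norms} gives
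\begin{equation}\label{eq:S}
|S_{i,t}P|^{e+1}_j\le\frac\rho n\,|P|^e_{j+1}.
\end{equation}

\emph{Step 3: Improving a quotient.} Given a quotient $Q$, define
\[
H_i=\int_0^1S_{i,t}\,dt,\qquad K_{ii'}=\int_0^1t\,(S_{i',t}Q_i-S_{i,t}Q_{i'})\,dt .
\]
Since $\bar\xi(Y_t)=t\bar\xi(Y)$, integrating $\frac{d}{dt}\big(tQ_i(Y_t)\big)$ gives the homotopy formula
\[
Q_i=H_i(\bar\xi^\top Q)+\sum_{i'}\bar\xi_{i'}K_{ii'} .
\]
Set
\[
Q_i^+=Q_i-\sum_{i'}\Xi_{i'}K_{ii'}=H_i\bar G-\sum_{i'}H_iX_{i'}Q_{i'}-\sum_{i'}X_{i'}K_{ii'} .
\]
The matrix $K$ is antisymmetric, its entries have degree at most $2k-2$, and the $\Xi_i$ commute. Hence $Q^+$ is a quotient. Write $|Q|_j=\max_i|Q_i|^1_j$. For $j\ge1$, \eqref{eq:X} and \eqref{eq:S} give
\[
|Q^+|_j\le\max_i|H_i\bar G|^1_j+\eps\big(\tau|Q|_{j+2}+(j+1)|Q|_{j+1}+(j+1)^2|Q|_j\big).
\]
Let $w_1=1$ and $w_j=\omega_2\cdots\omega_j$. For $1\le j\le2k-1$ we have
\[
\eps\tau w_j\le\tfrac14w_{j+2},\qquad \eps(j+1)w_j\le\tfrac14w_{j+1},\qquad \eps(j+1)^2\le\tfrac14,
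\]
the last by \eqref{eq:small}. Therefore
\[
\sum_{j\ge1}w_j|Q^+|_j\le\sum_{j\ge1}w_j\max_i|H_i\bar G|_j^1+\frac34\sum_{j\ge1}w_j|Q|_j .
\]
Iterating from $\bar q$, we obtain a sequence of quotients with
\begin{equation}\label{eq:Q}
\limsup|Q|_1\le4\sum_{j\ge1}w_j\max_i|H_i\bar G|^1_j\le\frac{4\rho}n\sum_{j\ge2}\omega_j^{j-2}\|\nabla^jG^\mu(Z)\| .
\end{equation}
If $G$ is harmonic, then $H_i\bar G=0$ and the limit is zero.

\emph{Step 4: Conclusion.} Because $Z$ is balanced, $G^\mu(Z)=\sum_i\mu[(X_iQ_i)\circ Z]$ for every quotient. By \eqref{eq:X}, this is at most $m\rho\tau|Q|_1$ in absolute value. Part (a) follows from \eqref{eq:Q} and $4m\rho^2\tau/n=2\eps\tau\le\omega_j^2$. The value of the constant term of $\xi$ was not used.

For (b), note that $X_i(\delta)=0$ and that $\mu$ vanishes on $\I(D)$. So $\mu[Q^+\circ\delta]=\mu[Q\circ\delta]$, and every quotient in our sequence has $\mu[Q\circ\delta]=\mu[q]$. Differentiate $\bar G=\sum_i\Xi_iQ_i$ at $\delta$ and use $s(U)=s(y)-D-\xi$. This gives
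\[
\nabla G^\mu(\delta)[U]=\mu[q]^\top(s(y)-D)+\sum_i\mu\big[\nabla Q_i(\delta)[X_i^{(1)}[U]]\big].
\]
By Lemma~\ref{lem:nu}, $U$ is $8/\theta$ times a local atom, so $\|X_i^{(1)}[U]\|\le2\rho/\theta$. The last sum is thus at most $(2m\rho/\theta)|Q|_1$ in absolute value, and \eqref{eq:Q} gives (b).
\end{proof}

Lemma~\ref{lem:div} gives information only at balanced rules. To move vertically, we use that $F$ is a sum of squares of harmonic functions.

\begin{lemma}[Vertical growth]\label{lem:vert}
Let $\mu$ be positive, and let $F$ be a sum of squares of harmonic functions in $\Pd_k$. Then $F^\mu=\sum_{l=0}^kF_l$ on $\delta+\U$, where $F_l$ is a polynomial of degree at most $2k$ whose derivatives of order less than $l$ vanish at $\delta$. If $W=W^v$ and both rules $Z\pm W$ are stochastic, then $F_l(Z)\ge0$ and
\[
|F_l(Z+tW)|\le(1+|t|)^lF_l(Z)\qquad\text{for all complex }t\text{ with }|t|\le1 .
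\]
\end{lemma}

\subsection{An Estimate at One Scale}
We combine the last two lemmas at a fixed value of $\tau$. We use the following facts about polynomials.

\begin{lemma}[Polynomial growth]\label{lem:poly}
Let $P$ be a univariate complex polynomial of degree at most $d$.
\begin{enumerate}
\item[(a)] If $|P|\le1$ on $[-1,1]$, then $|P(u)|\le(2|u|)^d$ for real $|u|\ge1$. If $|P|\le1$ on $[0,1]$, then $|P(\zeta)|\le\exp(2d\sqrt{|\zeta|})$ for all $\zeta\in\mathbb C$.
\item[(b)] If $|P(u)|\le e^{6d|u|}$ on $[-1,1]$, then $\log|P(\zeta)|\le Cd|\zeta|\log(e/|\zeta|)$ for $0<|\zeta|\le1$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(c)] If a homogeneous polynomial $f$ of degree $j$ on a real normed space satisfies $|f|\le A$ on some ball of radius $r$, then $\|\nabla^jf\|\le(j/r)^jA$.
\end{enumerate}
\end{lemma}

With $F_l$ as in Lemma~\ref{lem:vert}, put $M_j=\sum_l\|\nabla^jF_l(\delta)\|$.

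\begin{proposition}[One scale]\label{prop:scale}
There is an absolute constant $\kappa_1>0$ with the following property. Let $\mu$ and $F$ be as in Lemma~\ref{lem:vert}, and suppose that $\ell-F\in\I(D)$ for some $\ell\in\Pd_1$. Let $\tau\in(0,1/2]$ and an integer $L\ge1$ satisfy $L\log(eL)\sqrt{\eps/\tau}\le\kappa_1$. Put
\[
\eta=\sum_{j>L}\frac{M_j}{j!}(\rho\tau+j\omega_j)^j .
\]
If $\|U_0\|\le1/4$ and $Z(\tau,U_0)$ is balanced, then
\[
F^\mu(Z(\tau,U_0))\le2\max_{\|U\|\le1}|\ell^\mu(Z(\tau,U))|+5\eta .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
\emph{Step 1: Truncation.} Let $T$ and $T_l$ be the Taylor polynomials of degree $L$ of $F^\mu$ and $F_l$ at $\delta$. Then $T=\sum_{l\le L}T_l$. Put $R=F^\mu-T$ and $f(U)=T(Z(\tau,U))$. If $\|U\|\le1$, then $Z=Z(\tau,U)$ satisfies $\|Z-\delta\|\le\rho\tau$. Using $1/(j-i)!\le j^i/j!$, we obtain
\begin{equation}\label{eq:tail}
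|R(Z)|+\sum_{i\ge2}\omega_i^i\|\nabla^iR(Z)\|\le\sum_{j>L}M_j\sum_{i=0}^j\frac{\omega_j^i(\rho\tau)^{j-i}}{(j-i)!}\le\eta .
\end{equation}
Likewise, $\sum_l|F_l-T_l|\le\eta$ at $Z(\tau,U+tU')$ whenever $\|U\|+\|U'\|\le1$ and $t$ is complex with $|t|\le1$.

\emph{Step 2: Choice of a center.} Let $U_*$ maximize $|f(U)|e^{-12L\|U-U_0\|}$ over all $U\in\U$ with $(U-U_0)^v=0$. If the maximum is zero, take $U_*=U_0$. Put $A=|f(U_*)|$ and $d=\|U_*-U_0\|$. Then $|f(U_0)|\le A$.

On the line through $U_0$ and $U_*$, we have $|f|\le Ae^{-6Ld}$ within distance $d/2$ of $U_0$. Lemma~\ref{lem:poly}(a) gives $A\le4^LAe^{-6Ld}$, so $d<1/4$. Hence $\|U_*\|\le1/2$, and $Z_*=Z(\tau,U_*)$ is balanced. By maximality and the triangle inequality,
\begin{equation}\label{eq:max}
|f(U_*+U^b)|\le Ae^{12L\|U^b\|}\qquad(U\in\U).
\end{equation}

\emph{Step 3: Derivatives at the center.} Fix $U$ with $\|U\|\le1/2$, and let $\varphi(u,t)=f(U_*+uU^b+tU^v)$. For real $|u|\le1$, apply Lemma~\ref{lem:vert} with $Z=Z(\tau,U_*+uU^b)$ and $W=\tau U^v$. Together with Step 1 and \eqref{eq:max}, it gives for complex $|t|\le1$
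\[
|\varphi(u,t)|\le\sum_{l\le L}|F_l(Z+tW)|+\eta\le e^{L|t|}F^\mu(Z)+\eta\le(A+2\eta)e^{L|t|+6L|u|}.
\]
Apply Lemma~\ref{lem:poly}(b) in $u$ for each fixed $t$. We get
\[
|\varphi(\zeta,\zeta)|\le(A+2\eta)\exp\big(CL|\zeta|\log(e/|\zeta|)\big)\qquad(0<|\zeta|\le1).
\]
Let $L'=L\log(eL)$ and $1\le j\le L$. On the circle $|\zeta|=j/L'$, the exponent is at most $Cj$. Cauchy's estimate gives $|\nabla^jf(U_*)[U,\dots,U]|/j!\le(A+2\eta)(CL'/j)^j$. By Lemma~\ref{lem:poly}(c),
\[
\|\nabla^jT(Z_*)\|\le(A+2\eta)(CL'/\tau)^j .
\]

\emph{Step 4: Absorbing the error.} For $j\le L$ we have $\omega_jCL'/\tau\le C(2\kappa_1+4\kappa_1^2)\le1/2$, if $\kappa_1$ is small enough. Apply Lemma~\ref{lem:div}(a) to $G=\ell-F$ at $Z_*$. Since $\ell^\mu$ is affine, \eqref{eq:tail} gives
\[
A\le|\ell^\mu(Z_*)|+(A+2\eta)\sum_{j\ge2}2^{-j}+\eta .
\]
Thus $A\le2|\ell^\mu(Z_*)|+4\eta$. Finally, $F^\mu(Z(\tau,U_0))\le A+\eta$.
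\end{proof}

\subsection{The Price Inequality}
We now use all scales together. At scale $\tau$, only Taylor terms of degree up to about $k\sqrt\tau$ matter. With this choice of $L$, the quantity $L\sqrt{\eps/\tau}$ in Proposition~\ref{prop:scale} is of order $k/\sqrt n$ at every scale.

\begin{proposition}[Price inequality]\label{prop:price}
For every optimal pair, the price $\pi=\mu[q]$ satisfies
\[
\pi^\top(s(y)-D)\le c(y)-V_k(D)+C(m/\theta)^5k^2\Delta .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
Take the $p_\alpha$ harmonic and put $\ell=c-V_k(D)$. Define
\[
N=\sup\big\{F^\mu(Z(\tau,U))/\tau:\ 0<\tau\le\tfrac12,\ U^v=0,\ \|U\|\le\tfrac14\big\}.
\]
This is finite because $F^\mu(\delta)=\mu[F]=0$. Each rule in the supremum is balanced, since $\bar\xi\circ Z(\tau,U)=(1-\tau)\xi$.

\emph{Step 1: We bound $M_j$ in terms of $N$.} Let $\|U\|\le1/4$, with no restriction on $U^v$. Lemma~\ref{lem:vert} gives
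\[
|F_l(Z(\tau,U))|\le2^lF_l(Z(\tau,U^b))\le2^lN\tau .
\]
So $F_l(Z(\tau,U))/\tau$ is a polynomial in $\tau$ of degree less than $2k$, bounded by $2^lN$ on $[0,1/2]$. For $j\ge1$, Lemma~\ref{lem:poly}(a) bounds it by $2^lNe^{6j}$ on the circle $|\tau|=(j/k)^2$. Its coefficient of $\tau^{j-1}$ is therefore at most $2^lNe^{6j}(k/j)^{2j-2}$ in absolute value.

This coefficient is the degree-$j$ Taylor term of $F_l$ at $\delta$, evaluated at $\nu-\delta+U$. Apply Lemma~\ref{lem:poly}(c) on the ball of radius $1/4$ about $\nu-\delta$. Only indices $l\le j$ contribute to $M_j$, so
\begin{equation}\label{eq:M}
M_j\le\frac N{k^2}\Big(\frac{Ck^2}{j}\Big)^j .
\end{equation}

\emph{Step 2: We show that $N\le Cn\Delta$.} Let $1/(4k^2)\le\tau\le1/2$ and $L=\lceil Kk\sqrt{\rho\tau}\rceil$, where $K$ is a large absolute constant. Since $j\omega_j\le\tau+5\eps j^2$, \eqref{eq:M} gives
\[
\eta\le\frac N{k^2}\sum_{j>L}\Big(C\frac{\rho\tau k^2}{j^2}+C\eps k^2\Big)^j .
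\]
The base is at most $C(K^{-2}+\kappa_0^2)$. Choose $K$, and then $\kappa_0$, so that it is at most $1/100$. As $k^{-2}\le4\tau$ and $j\ge2$, we get $5\eta\le0.004N\tau$.

We also have $L\le2Kk\sqrt{\rho\tau}$. Hence \eqref{eq:small} implies the hypothesis of Proposition~\ref{prop:scale} once $\kappa_0$ is small enough. For $\|U\|\le1$, the function $\bar c\circ Z(\tau,U)-c$ lies in $\Pd_1$ and is bounded by $2\tau n\Delta$. Since $\mu[c]=V_k(D)$, it follows that $|\ell^\mu(Z(\tau,U))|\le2\tau n\Delta$. Proposition~\ref{prop:scale} therefore gives
\[
0\le F^\mu(Z(\tau,U))/\tau\le4n\Delta+0.004N\qquad\Big(\frac1{4k^2}\le\tau\le\frac12\Big)
\]
for every $U$ in the definition of $N$.

The middle term is a polynomial in $\tau$ of degree less than $2k$, and the interval has length at least $1/4$. By Lemma~\ref{lem:poly}(a), the bound extends to $[0,1/2]$ at the cost of a factor $e^4$. So $N\le e^4(4n\Delta+0.004N)$, which gives $N\le8e^4n\Delta$.

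\emph{Step 3: We bound the price.} Let $U=\delta(y)-\delta$. The rules $\delta+tU$ are stochastic for $0\le t\le1$, so $F^\mu$ is nonnegative on them by Lemma~\ref{lem:vert}. It vanishes at $t=0$, so $\nabla F^\mu(\delta)[U]\ge0$. For $G=\ell-F=q^\top\xi$, this yields $\nabla G^\mu(\delta)[U]\le c(y)-V_k(D)$. By Lemma~\ref{lem:div}(b), \eqref{eq:M}, and $\eps k^2\le\kappa_0^2$,
\[
\pi^\top(s(y)-D)-c(y)+V_k(D)\le\frac1\theta\sum_{j\ge2}(4\eps j)^{j-1}M_j\le\frac{C\eps k^2N}\theta\le C(m/\theta)^5k^2\Delta .\qedhere
\]
\end{proof}

\section{A Worst-Case Market}\label{sec:worst}
This section proves Theorem~\ref{thm:lower}. In the market below, demand slightly exceeds baseload capacity. The relaxation recognizes that no indivisible unit can serve the remainder, so it prices at the cost of a more expensive flexible unit. At that price, every idle unit wants to run.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
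Write $n=2n_0+1$. Let $r\ge0$ be the largest integer with $r\le k-2$ and $(2r+1)^2\le n_0$. Put
\[
b=\frac{n_0}{(2r+1)^2}\ge1,\qquad \beta=\frac1{4b+1}\le\frac15 .
\]
There are $n_0$ base units with output in $\{0,1\}$ and zero cost. There are $n_0$ block units with output in $\{0,1\}$ and cost $1$ when on. One flexible unit has output $w\in[0,1]$ and cost $(1+\beta)w$. Let $D=n_0+\phi$ with $0<\phi<1/2$. Both assumptions hold with the stated constants.

Let $u$ count the base units that are off, and let $v$ count the block units that are on. Then $\xi=v-u+w-\phi$. For any finite submenus, a feasible $\mu$ satisfies
\begin{equation}\label{eq:cost}
\mu[c]=(1+\beta)\phi+(1+\beta)\mu[u]-\beta\mu[v].
\end{equation}

\emph{Step 1: An auxiliary polynomial.} Define a polynomial $P$ of degree $r$ by
\[
P(n_0\sin^2\alpha)=\frac1{2r+1}\sum_{j=-r}^r\cos(2j\alpha)=\frac{\sin((2r+1)\alpha)}{(2r+1)\sin\alpha}.
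\]
For $t=n_0\sin^2\alpha\in[0,n_0]$, we have $P(t)^2\le1$ and $tP(t)^2\le b$. Also $1-P(t)^2\le2(1-P(t))\le4r^2\sin^2\alpha\le t$.

By the Markov--Luk\'acs theorem (Szeg\H o 1975, Section 1.21), a polynomial of degree at most $2r+1$ that is nonnegative on $[0,n_0]$ equals $t\sigma_1(t)+(n_0-t)\sigma_2(t)$, where $\sigma_1,\sigma_2$ are sums of squares of polynomials of degree at most $r$. The functions $v$ and $n_0-v$ are sums of squares of elements of $\Pd_1$. Writing $P=P(v)$, it follows that $1-P^2$, $b-vP^2$, and $v-1+P^2$ are sums of squares of elements of $\Pd_{r+1}$.

\emph{Step 2: The relaxation is exact.} Consider the identity
\[
(2b+1)u-\tfrac12v=v(2u-1)P^2+2u(b-vP^2)+(u-v+\tfrac12)(1-P^2)+uP^2+\tfrac12(v-1+P^2).
\]
We have
\[
v(2u-1)=2v(v-1)+v(1-2\phi+2w)-2v\xi,\qquad u-v+\tfrac12=(\tfrac12-\phi+w)-\xi .
\]
The function $2v(v-1)+v(1-2\phi+2w)$ is a sum of nonnegative functions of two agents each. The function $\frac12-\phi+w$ is a nonnegative function of one agent. Since $r+2\le k$, every term on the right of the identity is a sum of squares of elements of $\Pd_k$, modulo $\I(D)$. Hence
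\[
\mu[v]\le(4b+2)\mu[u]=(1+1/\beta)\mu[u].
\]
By \eqref{eq:cost}, $V_k(D)\ge(1+\beta)\phi$. The dispatch $u=v=0$, $w=\phi$ has exactly this cost. So $V_k=V$ on the interval, and $V_k'=1+\beta$.

\emph{Step 3: The LOC.} At price $1+\beta$, each block unit forgoes a profit of $\beta$. The LOC is $n_0\beta\ge(2r+1)^2/5$. By the choice of $r$, either $2r+1=2k-3\ge k/2$, or $2r+1\ge\sqrt{n_0}/3$. As $n_0\ge n/3$, the LOC is at least $\min\{k^2,n\}/135$. At price $1$, only the flexible unit has an LOC, and it equals $\beta\phi\le1/10$.
\end{proof}

\begin{remark}[One market for all levels]
Fix the flexible unit's marginal cost at $6/5$. For each $k\ge2$, with $\beta$ as above, we still have $V_k(n_0+\phi)\ge(1+\beta)\phi$ and $V_k(n_0)=0$. For $k$ in the range of Theorem~\ref{thm:upper}, $V_k$ is Lipschitz, so $V_k'\ge1+\beta$ on a set of demands of positive measure. The growth of order $k^2$ thus occurs within a single market.
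\end{remark}

\begin{remark}[The margin is needed]\label{rem:margin}
Remove the base units and take $D=\phi$ and $\beta=1$. Then $u=0$, and the formula for $v(2u-1)$ forces $\mu[v]=0$ at level 2. The gap is zero, the price is $2$, and the LOC equals the number of block units.
\end{remark}

\section{Conclusion}
Semidefinite prices have an incentive guarantee even though their value functions are not convex. At level $k$, the guarantee falls short of convex hull pricing by $O(k^2)$, and this loss occurs. A market designer who tightens the relaxation to track the true marginal cost more closely pays for it in worst-case uplift. A small optimality gap alone says little about incentives.

Several questions remain. We expect that the logarithm in the range of Theorem~\ref{thm:upper}, which comes from Lemma~\ref{lem:poly}(b), can be removed. We have not optimized the dependence on $m$ and $\theta$. It would also be useful to treat hierarchies that bound the polynomial degree in each agent's continuous variables, since our local atoms need not preserve that degree.

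\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aubin JP, Ekeland I (1976) Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.} 1(3):225--245.

Borwein P, Erd\'elyi T (1995) \emph{Polynomials and Polynomial Inequalities} (Springer).

Chao H (2019) Incentives for efficient price formation in markets with non-convexities. Report, PJM Interconnection.

Ekeland I (1974) On the variational principle. \emph{J. Math. Anal. Appl.} 47(2):324--353.

Filmus Y, Mossel E (2019) Harmonicity and invariance on slices of the Boolean cube. \emph{Probab. Theory Related Fields} 175:721--782.

Ghosh M, Lesage-Landry A, Taylor JA (2026) Copositive characterizations of convex hull pricing. arXiv:2607.11590.

Gribik PR, Hogan WW, Pope SL (2007) Market-clearing electricity prices and energy uplift. Working paper, Harvard University.

Grigoriev D (2001) Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10(2):139--154.

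Guo C, Bodur M, Taylor JA (2026) Copositive duality for discrete energy markets. \emph{Management Sci.} 72(3):2022--2040.

Guo C, Henderson L, Cory-Wright R, Yang B (2026) Pricing discrete and nonlinear markets with semidefinite relaxations. arXiv:2602.15722.

Hogan WW, Ring BJ (2003) On minimum-uplift pricing for electricity markets. Working paper, Harvard University.

Lasserre JB (2001) Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11(3):796--817.

Lee T, Prakash A, de Wolf R, Yuen H (2016) On the sum-of-squares degree of symmetric quadratic functions. arXiv:1601.02311.

Nisan N, Szegedy M (1994) On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4:301--313.

O'Neill RP, Sotkiewicz PM, Hobbs BF, Rothkopf MH, Stewart WR (2005) Efficient market-clearing prices in markets with nonconvexities. \emph{Eur. J. Oper. Res.} 164(1):269--285.

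Parrilo PA (2000) \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, California Institute of Technology.

Potechin A (2019) Sum of squares lower bounds from symmetry and a good story. \emph{Proc. ITCS}. arXiv:1711.11469.

Starr RM (1969) Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37(1):25--38.

Stevens N, Papavasiliou A, Smeers Y (2024) On some advantages of convex hull pricing for the European electricity auction. \emph{Energy Economics}.

Szeg\H o G (1975) \emph{Orthogonal Polynomials}, 4th ed. (American Mathematical Society).
\par\endgroup

\appendix
\section{Proofs for Section~\ref{sec:pricing}}\label{app:main}
We first establish attainment and continuity. The argument uses Lemmas~\ref{lem:harm} and~\ref{lem:div} and Proposition~\ref{prop:scale}, none of which assumes that the relaxation is feasible.

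\begin{proposition}[Attainment and continuity]\label{prop:exist}
Suppose that the menus are finite, that Assumption~\ref{ass:size} and \eqref{eq:small} hold, and that every point of an open set $O$ satisfies Assumption~\ref{ass:margin}. Then an optimal pair exists at every $D\in O$, and $V_k$ is continuous on $O$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Fix $D\in O$, and construct $\nu$ and the $a_i$ for this $D$ and an arbitrary $y$. Since $\E_\nu\|\xi\|_2^2\le n$, some $x^0\in\X$ has $\|\xi(x^0)\|_2\le\sqrt n$. Let $\mu_0$ be evaluation at $x^0$. For $\|D'-D\|_2\le\sqrt n$, put
\[
U_0=\sum_i\big(2(D'-D)-\xi(x^0)\big)_i\,a_i,\qquad Y_0=Z(\tfrac12,U_0)(x^0).
\]
Then $\|U_0\|\le3\rho\sqrt{m/n}\le1/4$ by \eqref{eq:small}. The point $Y_0$ is a product distribution with full support, and $\bar s(Y_0)=D'$. So $Z(\frac12,U_0)$ is balanced for $\mu_0$ and the imbalance $s-D'$.

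\emph{Step 1: The dimension of $\I(D')$ is locally constant.} Let $G\in\I(D')$ be harmonic. By Lemma~\ref{lem:div}(a), $\bar G$ vanishes at $Y_0+\frac12U^b(x^0)$ for all small $U\in\U$. By harmonicity, it vanishes at $Y_0+\frac12U(x^0)$. Because $\nu$ has full support, $\U$ contains every constant map into $\A_0$. Thus $\bar G$ vanishes on an open set, and $G=0$.

By Lemma~\ref{lem:harm}, $\I(D')$ is therefore a complement in $\Pd_{2k}$ of the fixed space of harmonic functions. It is the range of a linear map that depends continuously on $D'$ and has constant rank. Consequently, if $D_t\to D$, every limit of elements of $\I(D_t)$ lies in $\I(D)$.

\emph{Step 2: No nonzero sum of squares $F$ of harmonic functions in $\Pd_k$ lies in $\I(D)$.} Apply Proposition~\ref{prop:scale} with $\mu_0$, $D'=D$, $\ell=0$, $\tau=1/2$, and $L=2k$. Then $\eta=0$, so $\bar F(Y_0)\le0$. As $Y_0$ has full support, $F=0$.

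\emph{Step 3: Closedness.} Let $\mathcal C(D')$ be the sum of $\I(D')$ and the cone of sums of squares of elements of $\Pd_k$. Suppose that $D_t\to D$, $f_t\in\mathcal C(D_t)$, and $f_t\to f$. We claim that $f\in\mathcal C(D)$.

By Lemma~\ref{lem:harm}, $f_t-F_t\in\I(D_t)$ for some sum of squares $F_t$ of harmonic functions. Such sums form a closed cone, because in an $L^2(\nu)$-orthonormal basis their Gram matrices have trace $\E_\nu F_t$. If $(F_t)$ were unbounded, normalizing and using Step 1 would contradict Step 2. So a subsequence converges, and Step 1 proves the claim.

\emph{Step 4: Duality and continuity.} The space $\Pd_{2k}$ is spanned by products $pp'$ of indicators of events involving at most $k$ agents each, and
\[
1\pm pp'=\tfrac12(p\pm p')^2+\tfrac12(1-p)^2+\tfrac12(1-p')^2 .
\]
Hence $1$ is an interior point of $\mathcal C(D)$, and the pseudo-distributions form a compact set. The cone $\mathcal C(D)$ is closed by Step 3. It does not contain $-1$, since otherwise some $1+F$ would contradict Step 2. Thus $\gamma_*=\max\{\gamma:c-\gamma\in\mathcal C(D)\}$ exists.

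A nonzero supporting functional of $\mathcal C(D)$ at the boundary point $c-\gamma_*$ is positive at $1$. After normalization, it is feasible in \eqref{eq:primal} and has value $\gamma_*$. This gives an optimal pair. Compactness makes $V_k$ lower semicontinuous. Step 3, applied to convergent subsequences of $c-V_k(D_t)$, makes it upper semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $O$ be the open ball of radius $\theta n/4$ about $D$. Consider any finite submenus whose aggregate supplies have a convex hull containing the ball of radius $3\theta n/4$ about $D$. Such submenus exist, because that ball is a compact subset of the interior of $\operatorname{conv}s(\X)$. Let $\tilde V$ be their level-$k$ value function.

Every point of $O$ satisfies Assumption~\ref{ass:margin} for these submenus with $\theta/2$. If $C_0$ is large enough, Propositions~\ref{prop:price} and~\ref{prop:exist} apply throughout $O$. So $\tilde V$ is continuous there, optimal pairs exist, and their prices at $D'\in O$ satisfy
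\begin{equation}\label{eq:sub}
\pi^\top(s(y)-D')\le c(y)-\tilde V(D')+Bk^2\Delta
\end{equation}
for all $y$ in the submenus. For finite menus, this proves the claims about optimal pairs. Since $Bk^2\le n$, the right side of \eqref{eq:sub} is at most $2n\Delta$. Maximizing the left side over $y$ gives $\|\pi\|_2\le4\Delta/\theta$.

Fix $D'\in O$, an optimal dual solution $(\gamma,q,F)$ there, and a direction $d\in\R^m$. For small $t>0$, let $\mu_t$ be optimal at $D'-td$. Applying $\mu_t$ to the dual identity gives
\[
\tilde V(D')-\tilde V(D'-td)\le t\,\mu_t[q]^\top d .
\]
By continuity, all limit points of $\mu_t$ as $t\downarrow0$ are optimal at $D'$. So the upper left Dini derivative of $\tilde V$ along $d$ is at most $\pi^\top d$ for the price $\pi$ of some optimal pair at $D'$. A continuous function whose upper left Dini derivative is everywhere nonpositive is nonincreasing, so bounds of this kind can be integrated. In particular, $\tilde V$ is $(4\Delta/\theta)$-Lipschitz on $O$.

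Now take $d=s(y)-D$, so that $\|d\|_2\le n$. At $D'=D+td\in O$ with $t\ge0$, \eqref{eq:sub} gives
\[
\pi^\top d\le c(y)-\tilde V(D)+Bk^2\Delta+8tn\Delta/\theta .
\]
Integrating, we obtain for $0\le t<\theta/4$
\begin{equation}\label{eq:int}
\tilde V(D+td)-\tilde V(D)\le t\big(c(y)-\tilde V(D)+Bk^2\Delta\big)+4t^2n\Delta/\theta .
\end{equation}

As the submenus grow, $\tilde V$ decreases pointwise to $V_k$, which is bounded below by $\inf c>-\infty$. Hence $V_k$ is finite and Lipschitz on $O$, and it satisfies \eqref{eq:int} for every $y\in\X$. If $V_k$ is differentiable at $D$, dividing by $t$ and letting $t\downarrow0$ proves \eqref{eq:main} for $\pi=\nabla V_k(D)$. The LOC bound follows from \eqref{eq:loc}.
\end{proof}

\section{Proofs for Section~\ref{sec:bound}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
Every point of $\operatorname{conv}s(\X)$ is the mean supply of a product distribution. Let $\nu^{\pm i}$ have mean supply $D\pm\theta ne_i$, where $e_i$ is the $i$th unit vector. Let $\nu^{\rm u}$ be uniform. Set
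\[
\nu_g=\frac\theta8\delta_{y_g}+\frac\theta8\nu^{\rm u}_g+\Big(\frac12-\frac\theta4\Big)\nu'_g+\frac1{4m}\sum_i(\nu_g^{+i}+\nu_g^{-i}).
\]
The first two terms contribute an imbalance of norm at most $\theta n/4$. Since $\frac12-\frac\theta4\ge\frac38$, Assumption~\ref{ass:margin} lets us choose $\nu'$ to cancel it.

For a unit vector $w$, the law of total variance and Cauchy--Schwarz give
\[
w^\top\Gamma w\ge\frac1{8m}\sum_i\sum_g\big(w^\top s_g(\nu_g^{+i}-\nu_g^{-i})\big)^2\ge\frac1{8mn}\sum_i(2\theta nw_i)^2=\frac{\theta^2n}{2m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harm}]
We use induction on $d$, noting that constants are harmonic. Let $\Pd^{=d}$ be the orthogonal complement of $\Pd_{d-1}$ in $\Pd_d$, taken in $L^2(\nu)$. It is spanned by products of $d$ centered functions of distinct agents.

Let $\partial_i$ differentiate multilinear extensions in the direction $\sum_{i'}\Gamma_{ii'}a_{i'}$, whose $g$th component is $\nu_g(s_{gi}-\E_\nu s_{gi})$. On such a product,
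\[
\partial_i\prod_{g\in S}f_g=\sum_{g\in S}\E_\nu[s_{gi}f_g]\prod_{g'\in S\setminus\{g\}}f_{g'} .
\]
So $\partial_i$ maps $\Pd^{=d}$ into $\Pd^{=d-1}$, and $\E_\nu[\xi_irf]=\E_\nu[r\,\partial_if]$ for $r\in\Pd^{=d-1}$ and $f\in\Pd^{=d}$.

Given $f\in\Pd_d$, take its component in $\Pd^{=d}$. Let $f_0$ be the part of it orthogonal to the $\Pd^{=d}$-components of all functions $r^\top\xi$ with $r\in(\Pd^{=d-1})^m$. The last identity gives $\partial_if_0=0$ for every $i$, so $f_0$ is harmonic. For a suitable $r$ we have $f-f_0-r^\top\xi\in\Pd_{d-1}$, and the induction hypothesis applies. Adding a constant to $\xi$ does not change the $\Pd^{=d}$-component of $r^\top\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vert}]
\emph{Step 1: The decomposition.} Let $\Lambda_g(Y)=\operatorname{diag}(Y_g)-Y_gY_g^\top$. For $S\subseteq[n]$, let $\Phi_S(Y;\cdot)$ be the multilinear form on tuples of symmetric matrices with zero row sums determined by
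\[
\Phi_S\big(Y;(v_gv_g^\top)_{g\in S}\big)=\sum_\alpha\big(\nabla^{|S|}\bar p_\alpha(Y)[(v_g)_{g\in S}]\big)^2 .
\]
Here $v_g$ is a direction of total mass zero for agent $g$. The form vanishes if $|S|>k$.

Let $Y$ be a product distribution. In the Taylor expansion of $p_\alpha(x)=\bar p_\alpha(\delta(x))$ about $Y$, terms belonging to different sets of agents are orthogonal under $Y$. This gives the Hoeffding identity
\[
\bar F(Y)=\sum_S\Phi_S\big(Y;(\Lambda_g(Y))_{g\in S}\big).
\]
It is a polynomial identity, so it holds on all of $\A$. Define
\[
F_l(Z)=\sum_{|S|=l}\mu\big[\Phi_S\big(Z;(\Lambda_g(Z))_{g\in S}\big)\big].
\]
The degree is at most $2(k-l)+2l=2k$. Since $\Lambda_g(\delta)=0$, the derivatives of order less than $l$ vanish at $\delta$.

\emph{Step 2: Positivity.} Call a matrix function on $\X$ \emph{admissible} if it is a finite sum of terms $vv^\top$, where $v$ has total mass zero and coordinates in $\Pd_1$. If $Z$ is a rule and all matrix arguments are admissible, then $\Phi_S(Z;\cdot)$ is a sum of squares of elements of $\Pd_k$. So $\mu$ is nonnegative on it.

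We claim that $\Lambda_g(Z)$ is admissible when $Z$ is stochastic. Each coordinate of $Z_g$ is a nonnegative sum of one-agent functions. Subtracting their minima, we can write
\[
Z_g(x)=\psi_0+\sum_{g'}\psi_{g'}(x_{g'})
\]
with all these vectors nonnegative. The total mass is identically one, so each $\psi_{g'}$ has constant mass. Hence $Z_g=\sum_\beta\lambda_\beta Z^\beta$, where the $\lambda_\beta$ are constant convex weights and each $Z^\beta$ is a probability vector depending on at most one agent. The law of total covariance gives
\[
\Lambda_g(Z)=\sum_\beta\lambda_\beta\sum_zZ^\beta(z)(\delta_z-Z^\beta)(\delta_z-Z^\beta)^\top+\sum_\beta\lambda_\beta(Z^\beta-Z_g)(Z^\beta-Z_g)^\top .
\]
This is admissible, because $\sqrt{Z^\beta(z)}\,(\delta_z-Z^\beta)$ depends on at most one agent.

\emph{Step 3: Vertical shifts.} Harmonicity gives $\Phi_S(Z+tW;\cdot)=\Phi_S(Z;\cdot)$. Also
\[
\Lambda_g(Z+tW)=(1+t)\tfrac12\Lambda_g(Z+W)+(1-t)\tfrac12\Lambda_g(Z-W)+(1-t^2)W_gW_g^\top .
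\]
All three matrices are admissible. Expanding by multilinearity writes $F_l(Z+tW)$ as a sum of nonnegative numbers, each multiplied by $l$ factors from $\{1+t,\,1-t,\,1-t^2\}$. Setting $t=0$ shows that these numbers sum to $F_l(Z)$. For $|t|\le1$, each factor has modulus at most $1+|t|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
(a) Bernstein's growth inequality (see Borwein and Erd\'elyi 1995) states that if $|P|\le1$ on $[-1,1]$, then
\[
|P(w)|\le\exp\Big(d\operatorname{arccosh}\frac{|w-1|+|w+1|}2\Big)\qquad(w\in\mathbb C).
\]
This gives the first claim. For the second, substitute $w=2\zeta-1$ and use $\operatorname{arccosh}(1+2r)\le2\sqrt r$.

(b) By (a), $\log|P(u)|\le6d+d\log(2|u|)$ for real $|u|\ge1$. Together with the hypothesis, this gives $\log|P(u)|\le11d\log(1+|u|)$ on $\R$. Let $\chi$ be a standard Cauchy random variable, and let $r=|\zeta|\le1$. The Poisson inequality for the subharmonic function $\log|P|$ in a half-plane gives
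\[
\log|P(\zeta)|\le\E\log|P(\operatorname{Re}\zeta+\chi\operatorname{Im}\zeta)|\le11d\,\E\log\big(1+r(1+|\chi|)\big).
\]
Splitting the last expectation at $|\chi|=1/r$ bounds it by $Cr\log(e/r)$.

(c) Let $U_0$ be the center of the ball, and let $\sigma_1,\dots,\sigma_j$ be independent uniform signs. The claim follows from the polarization identity
\[
\nabla^jf[U_1,\dots,U_j]=\Big(\frac jr\Big)^j\,\E\Big[\sigma_1\cdots\sigma_j\,f\Big(U_0+\frac rj\sum_{\alpha=1}^j\sigma_\alpha U_\alpha\Big)\Big].\qedhere
\]
\end{proof}

\end{document}
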